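# BOUNDING THE $L_1$ DISTANCE WITHOUT SMOOTHNESS: THE EXACT SAMPLE SIZE WHEN $\int\sqrt f$ IS KNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations are drawn from an unknown density $f$, which is to be estimated with Mean Integrated Absolute Error (MIAE) at most $w$. Kundu and Martinsek (1997) achieved this asymptotically for smooth $f$, with order $w^{-5/2}$ observations, by estimating $\theta_1=\int\sqrt f$ and $\theta_2=\int|f''|$. We study how far the smoothness can be removed. On any class with a uniformly bounded absolute moment of order $p>1$, stopping rules can bound the MIAE if and only if they can estimate $\theta_1$ to prescribed accuracy. In particular, they can do so on the class of all densities on $[0,1]$ with a given value $\theta<1$ of $\theta_1$. At every $f$ in this class, $w^4$ times the least expected sample size, among procedures with MIAE at most $w$ throughout the class, tends to $(8/e)(1+z-\theta^2)(\int f^{3/2})^2$ as $w\to0$. Here $z$ is the measure of the zero set of $f$. Procedures with a prescribed number of stages attain no rate on this class. On the real line, with $\theta_1$ known and a $p$-th moment bound that $f$ satisfies strictly, the exponent $4$ becomes $4p/(p-1)$, and we again find the constant.

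*Key words and phrases:* Density estimation, mean integrated absolute error, stopping rule, lower bound, multistage sampling.

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are i.i.d. with an unknown density $f$ on the real line. A *procedure* consists of a stopping time $T$, possibly randomized, and an estimate $\hat f\in L_1$ computed from $X_1,\dots,X_T$. Its error is $J=\int|\hat f-f|$ and its MIAE is $E_fJ$. A procedure *on* a class $\mathcal F$ must stop almost surely under every member of $\mathcal F$. We say that the MIAE can be bounded *uniformly* on $\mathcal F$ if for each $w>0$ some procedure on $\mathcal F$ satisfies

$$\sup_{f\in\mathcal F}E_fJ\le w. \tag{1.1}$$

It can be bounded *asymptotically* if some family of procedures on $\mathcal F$, with sample sizes $T_w$ and errors $J_w$, satisfies

$$\limsup_{w\to0}E_fJ_w/w\le1\qquad\text{for every }f\in\mathcal F. \tag{1.2}$$

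Kundu and Martinsek (1997) proved (1.2) for densities whose second derivative is bounded and Lipschitz and for which $\theta_1=\int\sqrt f$ and $\theta_2=\int|f''|$ are finite. They inserted estimates of $\theta_1$ and $\theta_2$ into a bound of Devroye and Györfi (1985) for the kernel estimate. Their sample size has order $w^{-5/2}$, and their two-stage and fully sequential procedures have the same first-order properties. In a remark they raise the question of what happens without smoothness, and note that consistency survives. We ask whether the error bound can survive too, and at what cost.

Related work on prescribed accuracy also assumes smoothness. For sequential methods see Efroimovich (1989), Martinsek (1992) and Xu and Martinsek (1995). For adaptive confidence balls see Robins and van der Vaart (2006), Bull and Nickl (2013) and Carpentier (2013). With no assumptions, estimates can converge arbitrarily slowly (Devroye (1983)), and many functionals admit only one-sided confidence bounds (Donoho (1988)). Hore and Barber (2026) obtain distribution-free guarantees by replacing total variation with a blurred distance.

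The closest relative of our exponent $4$ is the lower bound $n^{-1/4}$ of Li (1989) for confidence balls in Gaussian regression with known variance. The idea of certifying an estimate through an unbiased estimate of its loss appears there and in Robins and van der Vaart (2006). Our lower bounds use the change of measure of Wald (1945) at a density outside the class. Agrawal *et al.* (2026) give a general bound of that kind for power-one tests, and conditions under which its constant is sharp as the error probability tends to zero. In our problem the relevant error probability stays fixed and the competing densities approach $f$. We know of no earlier version of the equivalence or of the constants obtained below.

Section 2 shows that, under a moment bound, the problem is solvable exactly when $\theta_1$ can be estimated. It then finds the least expected sample size on $[0,1]$ when $\theta_1$ is known, and shows that multistage procedures fail there. Section 3 treats unbounded support. The lower bounds hold for all estimates, kernel or not.

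## 2. Bounding the $L_1$ distance without smoothness

Fix $p>1$ and $M>0$, and let $\mathcal G$ be the set of densities with $\int|x|^pf\le M$. For $M\ge1$ it contains every density on $[0,1]$. We use the terms of (1.1) and (1.2) also for estimates of $\theta_1$, with $|\hat\theta-\theta_1(f)|$ in place of $J$.

**THEOREM 2.1.** *Let $\mathcal F$ be any subset of $\mathcal G$. The MIAE can be bounded uniformly (respectively, asymptotically) on $\mathcal F$ if and only if the mean absolute error in estimating $\theta_1$ can be bounded uniformly (respectively, asymptotically) on $\mathcal F$.*

*Remark.* Thus estimating $\theta_1$ is unavoidable, while $\theta_2$ is not needed. The rest of the paper measures the cost that remains when $\theta_1$ is supplied for free. This happens, for example, when $f$ is a known density transported by an unknown measure-preserving bijection.

### 2.1 *Sequential procedure*

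For $0<\theta<1$ let $\mathcal F_\theta$ be the class of all densities on $[0,1]$ with $\theta_1(f)=\theta$, equipped with the $L_1$ metric. Let $N(f,w;\mathcal F)$ be the infimum of $E_fT$ over the procedures on $\mathcal F$ that satisfy (1.1). Writing $|\cdot|$ for Lebesgue measure, put

$$\theta_3=\int f^{3/2},\qquad C(f)=\frac8e\,\bigl(1+|\{x\in[0,1]:f(x)=0\}|-\theta^2\bigr)\,\theta_3^2\in(0,\infty]. \tag{2.1}$$

Our procedures test a guess $u\ge0$ at the square root of the density. Let $Z=\{u=0\}$, taken within $[0,1]$ in this section. We assume that $u$ is bounded, not zero a.e., and bounded away from zero off $Z$. Put

$$z=|Z|,\qquad L=\sup u,\qquad\kappa=\int u^3,\qquad Y(x)=\frac{1\{x\notin Z\}}{2u(x)}+\frac12\int u-\theta,$$

where the first term of $Y$ is zero on $Z$. Let $S_n=\sum_1^nY(X_i)$ and $V_n=\sum_1^nY(X_i)^2$. Fix $\eta\in(0,1/2)$ and define

$$\beta=\frac{\sqrt e\,(1-\eta)^2w^2}{16\kappa},\quad v=\frac{(1-z-\theta^2)_+}4+\eta,\quad\alpha=\frac{v+z/2}{8(1-\eta)\beta},\quad n_0=\lceil\eta/\beta^2\rceil. \tag{2.2}$$

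*The test of $u$.* Reject at once unless

$$\beta\sup|Y|\le\eta^2\qquad\text{and}\qquad n_0^{-1}+4L\beta\le\eta w. \tag{2.3}$$

Otherwise start sampling, and reject as soon as an observation falls in $Z$. At each $n\ge n_0$, reject if $V_n>vn$. If there has been no rejection and $S_n\le\beta n-\alpha$, accept the estimate $u^2$. Reject if there is no decision after $\lfloor w^{-5}\rfloor$ observations.

Lemma 2.5 below explains how to continue after a rejection.

**THEOREM 2.2.** (i) *For every $f\in\mathcal F_\theta$,*

$$\lim_{w\to0}w^4N(f,w;\mathcal F_\theta)=C(f). \tag{2.4}$$

(ii) *For each $\varepsilon>0$ there is a single family of procedures, satisfying (1.1) on $\mathcal F_\theta$ and having finite expected sample size there, such that*

$$\limsup_{w\to0}w^4E_fT_w\le(1+\varepsilon)C(f)$$

*for every $f\in\mathcal F_\theta$ that is positive and Hölder continuous of some order greater than $1/2$ on $[0,1]$.*

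*Remark.* Part (i) has no regularity condition, but the procedure that attains it is chosen with $f$ in mind. In part (ii) the procedure depends only on $\theta$, $\varepsilon$ and $w$.

The next theorem shows that the exponent $4$ cannot be lowered by weakening (1.1) to (1.2), or by revealing further integrals $\int\phi(f)$.

**THEOREM 2.3.** (i) *Suppose that a family of procedures satisfies (1.2) on $\mathcal F_\theta$. For each $\varepsilon>0$ there is a dense open set $O\subset\mathcal F_\theta$ such that*

$$\liminf_{w\to0}w^4E_fT_w\ge(1+\varepsilon)^{-4}C(f),\qquad f\in O.$$

*The infinitely differentiable members of $\mathcal F_\theta$ with support in $(0,1)$ are dense in $\mathcal F_\theta$, and hence in $O$.*

(ii) *Let $f$ be a density on $[0,1]$ that is positive, nonconstant and twice continuously differentiable on some open interval. Let $\mathcal R(f)$ be the class of densities on $[0,1]$ equimeasurable with $f$. Then $\liminf_{w\to0}w^4N(f,w;\mathcal R(f))>0$.*

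*Remark.* By part (i), a family that extends (1.2) to $\mathcal F_\theta$ cannot keep the order $w^{-5/2}$, even at densities satisfying all the assumptions of Kundu and Martinsek.

### 2.2 *Two-stage and multistage procedures*

An $m$-stage procedure takes $m$ finite batches of observations, the size of each being determined by the earlier batches. It therefore stops under every density, and this alone is enough to make it fail.

**THEOREM 2.4.** *Suppose that each $T_w$ is almost surely finite under every density on $[0,1]$. This includes $m(w)$-stage procedures, for any finite $m(w)$. Let $\rho(w)\to0$ as $w\to0$. Then for all $f$ in a dense $G_\delta$ subset of $\mathcal F_\theta$,*

$$\limsup_{w\to0}P_f\bigl(J_w>\rho(w)\bigr)=1.$$

*Remark.* The choice $\rho(w)=\sqrt w$ rules out both (1.2) and its almost sure version. The agreement between two-stage and fully sequential sampling thus breaks down on $\mathcal F_\theta$.

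### 2.3 *Proofs of Theorems 2.1–2.4*

We write $\|\cdot\|$ for the $L_1$ norm and $I(f,g)=\int f\log(f/g)$. We use Lyapunov's convexity theorem in the following form: given finitely many integrable functions on an interval and $t\in(0,1)$, some Borel subset carries the fraction $t$ of each integral. Put

$$\nu=\frac{4p}{p-1},\qquad c_p^2=\frac{2\pi(p-1)^{(1-p)/p}}{\sin(\pi/p)}. \tag{2.5}$$

The first lemma is a classical extension of the inequality of Carlson (1934).

**LEMMA 2.1.** *If $h\ge0$, $\int h=q$ and $\int|x|^ph=m$, then $\int\sqrt h\le c_pm^{1/(2p)}q^{2/\nu}$. For $q,m>0$, equality is attained by a multiple of $(1+|x/R|^p)^{-2}$, where $R^p=(p-1)m/q$.*

PROOF. Let $I_p=\int(1+|x|^p)^{-1}dx=2\pi/(p\sin(\pi/p))$. The Cauchy–Schwarz inequality gives $(\int\sqrt h)^2\le RI_p(q+R^{-p}m)$, which is the stated bound for the stated $R$. Equality holds for multiples of $(1+|x/R|^p)^{-2}$. Integration by parts gives $\int|x|^p(1+|x|^p)^{-2}dx=I_p/p$, so these multiples do have $m/q=R^p/(p-1)$. ∎

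The Cauchy–Schwarz inequality also gives

$$\int_{|x|>r}\sqrt h\le\Bigl(\frac{2r^{1-p}}{p-1}\int_{|x|>r}|x|^ph\Bigr)^{1/2}. \tag{2.6}$$

The next lemma is an instance of the principle that weak convergence, together with convergence of a strictly convex integral, implies strong convergence; see Visintin (1984).

**LEMMA 2.2.** *Let $f,g_k\in\mathcal G$. If the distribution functions of $g_k$ converge to that of $f$ and $\theta_1(g_k)\to\theta_1(f)$, then $\|g_k-f\|\to0$.*

PROOF. Let $s\ge0$ be a weak $L_2$ limit of a subsequence of the unit vectors $\sqrt{g_k}$. For every interval $A$ we have $\int_As^2\le\lim\int_Ag_k=\int_Af$, so $s\le\sqrt f$ a.e. By (2.6), $\int s=\lim\theta_1(g_k)=\theta_1(f)$. Hence $s=\sqrt f$. This is a unit vector, so $\sqrt{g_k}\to\sqrt f$ strongly in $L_2$, which gives the result. ∎

PROOF OF THEOREM 2.1. Suppose first that the MIAE can be bounded, and run the procedure for accuracy $w'$. From a countable dense subset of $\mathcal F$, choose $\tilde f$ whose distance to $\hat f$ is within $w'$ of the infimum. Then $\|\tilde f-f\|\le2J+w'$. Lemma 2.1, applied to $|\tilde f-f|$, and Jensen's inequality give

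$$E_f|\theta_1(\tilde f)-\theta_1(f)|\le c_p(2M)^{1/(2p)}(2E_fJ+w')^{2/\nu}.$$

It suffices to choose $w'$ so that $c_p(2M)^{1/(2p)}(3w')^{2/\nu}=w$.

Conversely, choose $j_0\ge1$ with $2^{-j_0}\le w/24$, and carry out rounds $j=j_0,j_0+1,\dots$ on fresh data. In round $j$, obtain $\hat\theta_j$ from the procedure for accuracy $4^{-j}$, and an empirical distribution function $F_j$ from $(j+1)4^j$ observations. Let $\mathcal B_j$ be the set of $g\in\mathcal G$, with distribution function $G$, such that

$$|\theta_1(g)-\hat\theta_j|<2^{-j},\qquad\sup|G-F_j|<2^{-j}.$$

Stop when $\mathcal B_j$ is empty or has $L_1$ diameter at most $w/2$. Report a member of $\mathcal B_j$, or a fixed density if it is empty. Since $\mathcal B_j$ is open in $\mathcal G$, this can be done measurably through a countable dense subset.

By Markov's inequality and the bound $P(\sup|F_n-F|\ge t)\le2e^{-2nt^2}$ for an empirical distribution function (Massart (1990)), we have $P_f(f\notin\mathcal B_j)\le3\cdot2^{-j}$. This holds for all $j$ in the uniform case, and for all large $j$ in the asymptotic case. By Lemma 2.2 there is $j_1=j_1(f,w)\ge j_0$ such that, for $j\ge j_1$, the event $f\in\mathcal B_j$ forces a stop. So the procedure stops almost surely, and

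$$E_fJ\le w/2+2\sum_{j\ge j_0}3\cdot2^{-j}\le w.$$

In the asymptotic case this holds for all sufficiently small $w$. ∎

If $\theta_1$ is constant on the class, we take $\hat\theta_j$ to be that constant and call the result the *basic procedure*. It passes round $j\ge j_1$ with probability at most $\prod_{i=j_1}^j2^{-i}$. Its sample size therefore has finite moments of all orders.

We turn to the lower bounds.

**LEMMA 2.3.** *Let $g_+,g_-\ge0$ be such that $g=(g_++g_-)/2$ is a density, and put $H=\|g_+-g_-\|/2$. There are densities $h_k$, equal at each point to $g_+$ or $g_-$, with the following properties.*

(a) *$\int\sqrt{h_k}$ and $\int|x|^ph_k$ are the averages of the corresponding integrals of $g_+$ and $g_-$.*

(b) *$\int\phi(x,h_k(x))dx$ tends to the average of the two integrals $\int\phi(x,g_\pm(x))dx$, whenever both converge absolutely.*

(c) *If $h_k'$ are densities with $\|h_k'-h_k\|\to0$, then for every procedure and every $t<H$,*

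$$\liminf_kP_{h_k'}(T<\infty,\ J>t)\ge P_g(T<\infty).$$

*Consequently, if a procedure has MIAE at most $w$ at every $h_k'$, then $HP_g(T<\infty)\le w$, and*

$$I(f,g)\,E_fT\ge\log(H/w) \tag{2.7}$$

*for every density $f$ for which both factors on the left are finite.*

PROOF. Divide the line into intervals of length $1/k$. In each, choose a subset carrying half the integral of each of $1$, $g_\pm$, $\sqrt{g_\pm}$ and $|x|^pg_\pm$. Let $E_k$ be the union of these subsets, and put $h_k=g_+$ on $E_k$ and $h_k=g_-$ elsewhere. Then $h_k$ is a density and (a) holds. Since $1_{E_k}\to1/2$ in the weak-star topology of $L_\infty$, (b) holds as well.

By (b), the laws of $(X_1,\dots,X_n)$ under $h_k$ converge on measurable rectangles to the law under $g$. They are bounded by $2^n$ times that law, so they converge on all Borel sets. Thus $P_{h_k}(T\le n)\to P_g(T\le n)$.

Also by (b), every fixed $a\in L_1$ satisfies

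$$\|a-h_k\|\to\tfrac12\|a-g_+\|+\tfrac12\|a-g_-\|\ge H.$$

Bounded convergence now gives, for $t<t'<H$,

$$P_{h_k}(T\le n,\ \|\hat f-h_k\|\le t')\le2^nP_g(T\le n,\ \|\hat f-h_k\|\le t')\to0.$$

Replacing $h_k$ by $h_k'$ changes the error by $o(1)$, and changes the law of $n$ observations by $o(1)$ in total variation. Letting $n\to\infty$ proves (c), and letting $t\uparrow H$ gives $HP_g(T<\infty)\le w$. Finally, Jensen's inequality and Wald's identity give

$$P_g(T<\infty)\ge E_f\prod_{i\le T}\frac{g(X_i)}{f(X_i)}\ge\exp\{-I(f,g)E_fT\},$$

which proves (2.7). ∎

**LEMMA 2.4.** *Let $f\in\mathcal F_\theta$. If, for all small $w$, the procedure with sample size $T_w$ has MIAE at most $w$ on a fixed neighbourhood of $f$ in $\mathcal F_\theta$, then $\liminf_{w\to0}w^4E_fT_w\ge C(f)$.*

PROOF. We first raise $\theta_1$ by a small perturbation. We then restore it by rapid oscillations, which the data cannot detect.

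Let $Z$ be the zero set of $f$ in $[0,1]$ and $z=|Z|$. For bounded $\psi$ with $\int f\psi=0$ and small $t\ge0$, define the density

$$g_t=(1-t^2z)f(1+t\psi)+t^21_Z.$$

Taylor expansion gives $\theta_1(g_t)=\theta+tA+O(t^2)$ and $I(f,g_t)=t^2B+O(t^3)$, where

$$A=z+\tfrac12\int\sqrt f\,\psi,\qquad B=z+\tfrac12\int f\psi^2.$$

As $\psi$ approaches $f^{-1/2}-\theta$ in $L_2(f)$, both $A$ and $B$ tend to $(1+z-\theta^2)/2>0$. Fix $\psi$ with $A,B>0$.

Fix $b>0$, put $\chi=\sqrt f\wedge b$, and let $g_\pm=g_t(1\pm y\chi)$ for small $y>0$. The average of $\int\sqrt{g_+}$ and $\int\sqrt{g_-}$ is

$$\theta+tA-\frac{y^2}8\int\sqrt f\,\chi^2+O(t^2+ty^2+y^4).$$

By the intermediate value theorem, this equals $\theta$ for some $t=t(y)\sim y^2\int\sqrt f\chi^2/(8A)$. The densities $h_k$ of Lemma 2.3 then belong to $\mathcal F_\theta$. As $y\to0$,

$$H\sim y\int f\chi,\qquad\sup_k\|h_k-f\|\le H+\|g_t-f\|\to0. \tag{2.8}$$

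Take $y=e^{1/4}w/\int f\chi$, so that $\log(H/w)\to1/4$. Since $\sqrt f\chi^2\le f\chi$,

$$I(f,g_t)\le(1+o(1))\,\frac{eBw^4}{64A^2(\int f\chi)^2}.$$

By (2.7), $\liminf w^4E_fT_w\ge16A^2(\int f\chi)^2/(eB)$. Now let $b\to\infty$ and $\psi\to f^{-1/2}-\theta$. ∎

For the upper bounds, let $\mathcal F\subset\mathcal G$ be a class on which $\theta_1=\theta$. A *$w$-trial* is a stopping rule that either accepts an estimate or rejects, and satisfies $E_g[J;\text{accept}]\le w$ for all $g\in\mathcal F$.

**LEMMA 2.5.** *Suppose that for each $w\in(0,1)$ there is a $w$-trial using at most $cw^{-c}$ observations, where $c>0$ is a constant. For each $\varepsilon\in(0,1)$ there is a family of procedures that satisfies (1.1), has finite expected sample size on $\mathcal F$, and has the following property. If under $f$, as $w\to0$, the trials have rejection probability $o(1)$ and expected length at most $(C+o(1))w^{-a}$ with $a>0$, then*

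$$\limsup_{w\to0}w^aE_fT_w\le C(1-\varepsilon)^{-a}.$$

PROOF. Run trials $j=0,1,\dots$ on fresh data, with $w_0=(1-\varepsilon)w$ and $w_j=\varepsilon2^{-j-1}w$ for $j\ge1$. When trial $j$ rejects, feed up to $2^j$ further observations to one continuing run of the basic procedure for accuracy $\varepsilon w/2$. Stop when a trial accepts or the basic procedure stops, and report its estimate.

We may regard all these components as running on independent data streams. The MIAE is then at most $\sum_jw_j+\varepsilon w/2=w$.

Let $T^0$ be the sample size of the basic procedure. Trial $j$ is reached only if $2^j\le T^0$. Hence $T_w$ is bounded by a polynomial in $T^0$ and has finite mean.

Under $f$, trial $j$ is reached with probability at most $\delta^j$, where $\delta=\delta(w)\to0$. Everything after trial $0$ therefore contributes at most

$$1+\sum_{j\ge1}\delta^j\{O(w_j^{-a})+2^j\}=o(w^{-a})$$

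to $E_fT_w$. ∎

Return to the guess $u$. For a density $g$ with $\theta_1(g)=\theta$, write

$$q=\int_Zg,\qquad\mu=E_gY,\qquad D=D(g)=\frac12\int_{Z^c}\frac{(\sqrt g-u)^2}u.$$

Expanding the square shows that

$$D=\mu+\int_Z\sqrt g. \tag{2.9}$$

This is the step that uses knowledge of $\theta$. From $|g-u^2|\le2u|\sqrt g-u|+(\sqrt g-u)^2$ and the Cauchy–Schwarz inequality,

$$\|g-u^2\|\le q+\sqrt{8\kappa D}+2LD. \tag{2.10}$$

**LEMMA 2.6.** *For every $u$, the test of Section 2.1 is a $w$-trial on $\mathcal F_\theta$.*

PROOF. We may assume (2.3). Let $g\in\mathcal F_\theta$, and let $P$ be the probability of acceptance under $g$. Clearly $P\le e^{-qn_0}$. We claim that also

$$P\le\exp\{-(D-\beta)/(4\beta)\}. \tag{2.11}$$

Only the case $D>\beta$ needs proof. We use a self-normalized supermartingale of the kind studied by Fan *et al.* (2015).

Let $0\le\lambda\le\beta/\eta$, so that $|\lambda Y|\le\eta$. By (2.9), $\mu\ge D-\sqrt{zq}$. Therefore

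$$E_g[(1-\lambda Y)1_{Z^c}]\le1-\lambda\mu-(1-\eta)q\le1-\lambda D+\frac{\lambda^2z}{4(1-\eta)}.$$

It follows that

$$W_n=\exp\Bigl\{n\lambda D-\frac{n\lambda^2z}{4(1-\eta)}\Bigr\}\prod_{i\le n}(1-\lambda Y(X_i))\,1\{X_i\notin Z\}$$

is a nonnegative supermartingale with $W_0=1$.

For $|x|\le\eta$ we have $\log(1-x)\ge-x-x^2/(2(1-\eta))$. By (2.2), $(v+z/2)/(2(1-\eta))=4\alpha\beta$. Thus acceptance at time $n$ implies

$$\log W_n\ge\lambda\alpha+n\lambda(D-\beta-4\alpha\beta\lambda).$$

Let $\lambda$ be the smaller of $(D-\beta)/(4\alpha\beta)$ and $\beta/\eta$. In the first case the parenthesis vanishes. In the second it is nonnegative, and $n\lambda\ge n_0\beta/\eta\ge1/(4\beta)$. In both cases $\log W_n\ge(D-\beta)/(4\beta)$. The maximal inequality for nonnegative supermartingales gives (2.11).

Multiply (2.10) by $P$ and maximize each term separately. Using (2.2) and (2.3),

$$\|g-u^2\|\,P\le n_0^{-1}+4e^{-1/4}\sqrt{\kappa\beta}+8e^{-3/4}L\beta\le n_0^{-1}+(1-\eta)w+4L\beta\le w.\qquad∎$$

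Let $f\in\mathcal F_\theta$ have $\theta_3<\infty$, and put $Y_0=(f^{-1/2}-\theta)/2$. Say that guesses $u=u_w$ *fit* $f$ if, for small $w$, they vanish exactly where $f$ does, and as $w\to0$,

$$\kappa\to\theta_3,\quad wL\to0,\quad w^2\sup|Y|\to0,\quad D(f)=o(w^2),\quad Y\to Y_0\text{ in }L_2(f). \tag{2.12}$$

**LEMMA 2.7.** *If $u_w$ fits $f$, then under $f$ the test has rejection probability $o(1)$ and expected length at most $(1+\gamma+o(1))C(f)w^{-4}$. Here $\gamma$ depends only on $\eta$ and $\theta$, and tends to zero with $\eta$.*

PROOF. We have $\beta\asymp w^2$, so (2.3) holds for small $w$. Almost surely no observation falls in $Z$. Also

$$E_fY_0^2=(1-z-\theta^2)/4=v-\eta.$$

By the maximal inequality for sample means, the probability that some sample mean of $|Y^2-Y_0^2|$ exceeds $\eta/2$ is at most $2E_f|Y^2-Y_0^2|/\eta=o(1)$. Together with the strong law for $Y_0^2$, this gives

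$$P_f(V_n>vn\text{ for some }n\ge n_0)\to0.$$

Let $\tau$ be the first $n\ge n_0$ with $\beta n-S_n\ge\alpha$. The length of the test is at most $\tau$. The increments of $\beta n-S_n$ are at most $\beta+1$ and have mean $\beta-\mu$, where $0\le\mu=D(f)=o(\beta)$. Wald's identity, applied to truncations of $\tau$, gives

$$(\beta-\mu)E_f\tau\le\alpha+\beta+1+E_f(\beta n_0-S_{n_0})_+\le\alpha+\beta+1+\beta n_0+\sqrt{n_0E_fY^2}.$$

Substituting (2.2), we obtain

$$\limsup_{w\to0}w^4E_f\tau\le\frac{256\,\theta_3^2}{e(1-\eta)^4}\Bigl\{\frac{(1+z-\theta^2)/4+\eta}{8(1-\eta)}+\eta+\sqrt\eta\Bigr\}.$$

At $\eta=0$ the right side equals $C(f)$. Since $1+z-\theta^2\ge1-\theta^2>0$, its ratio to $C(f)$ tends to $1$ uniformly in $f$ as $\eta\to0$. Finally, $P_f(\tau>w^{-5})\to0$ by Markov's inequality. ∎

PROOF OF THEOREM 2.2. Lemma 2.4 gives the lower bound in (2.4), and settles the case $\theta_3=\infty$. If $\theta_3<\infty$, take $u=(\sqrt f\vee Kw^2)\wedge(Kw)^{-1}$ on $\{f>0\}$, and $u=0$ elsewhere. Then

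$$2D(f)\le Kw^2\,|\{0<\sqrt f<Kw^2\}|+K^2w^2\int_{\sqrt f>1/(Kw)}f^{3/2}. \tag{2.13}$$

This is $o(w^2)$ for fixed $K$, and hence also if $K=K_w\to\infty$ slowly enough. The second and third conditions in (2.12) hold because $K\to\infty$. The first and last follow from dominated convergence. Apply Lemmas 2.5–2.7 and let $\eta,\varepsilon\to0$. This proves (i).

For (ii), put $\ell=\log(e/w)$. Let $u^2$ be the histogram with $k=\lceil w^{-2}\ell^{-4}\rceil$ equal cells, based on $\lceil w^{-4}/\ell\rceil=o(w^{-4})$ observations. Test $u$ on fresh data. By Lemma 2.6, applied conditionally on the histogram, this is a $w$-trial.

Suppose that $f$ is positive and Hölder of order $s>1/2$. Each cell has expected count at least $cw^{-2}\ell^3$ for some $c>0$. By the Chernoff bound, all counts have relative error at most $w\ell^{-1/2}$, except on an event of probability at most $2k\exp(-c\ell^2/3)=o(w)$. That event contributes $o(w^{-4})$ to the expected length. Off that event,

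$$\sup|u^2-f|=O(w\ell^{-1/2}+k^{-s})=o(w).$$

Every family of guesses obeying this bound fits $f$. The conclusions of Lemma 2.7 therefore hold uniformly over such guesses, as one sees by choosing a worst guess for each $w$. Lemma 2.5, with its parameter and $\eta$ small enough, completes the proof. ∎

The space $\mathcal F_\theta$ is complete, because $|\theta_1(f)-\theta_1(g)|\le\|f-g\|^{1/2}$ for densities on $[0,1]$. For bounded Lipschitz $\phi$, the map $f\mapsto E_f[\phi(J);T\le n]$ is continuous. Taking suprema shows that, for any procedure on $\mathcal F_\theta$, both $E_fJ$ and $P_f(J>t)$ are lower semicontinuous on $\mathcal F_\theta$.

PROOF OF THEOREM 2.3. (i) The sets

$$\{f\in\mathcal F_\theta:E_fJ_w\le(1+\varepsilon)w\text{ for all }w\le1/i\},\qquad i=1,2,\dots,$$

are closed and cover $\mathcal F_\theta$. By Baire's theorem, the union $O$ of their interiors is dense. At each $f\in O$, apply Lemma 2.4 with $(1+\varepsilon)w$ in place of $w$.

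To prove that the smooth members are dense, fix $f\in\mathcal F_\theta$. For nonzero $r\ge0$ in $L_2[0,1]$, put $Q(r)=\int r/(\int r^2)^{1/2}$. For small $t>0$,

$$Q(\sqrt f+t)=\frac{\theta+t}{\sqrt{1+2t\theta+t^2}}>\theta.$$

If $E$ carries the fraction $1-t$ of both $\int f$ and $\int\sqrt f$, then $Q(\sqrt f\,1_E)=\theta\sqrt{1-t}<\theta$. Approximate these two functions in $L_2$ by nonnegative members of $C_c^\infty(0,1)$. Some convex combination $r$ of the approximations has $Q(r)=\theta$. Then $r^2/\int r^2$ belongs to $\mathcal F_\theta$ and can be made arbitrarily close to $f$.

(ii) Choose a smooth function $a$, compactly supported in the given interval, with $af'\not\equiv0$. For small $y$, the maps $\sigma_\pm(x)=x\pm ya(x)$ are diffeomorphisms of $[0,1]$. Put $g_\pm=f\circ\sigma_\pm^{-1}$. Since $\sigma_+'+\sigma_-'=2$,

$$\tfrac12\int_0^1\phi(g_+)+\tfrac12\int_0^1\phi(g_-)=\int_0^1\phi(f)$$

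whenever $\phi(f)$ is integrable. In particular, $g=(g_++g_-)/2$ is a density.

On the support of $a$ we have $g_\pm=f\mp yaf'+O(y^2)$ uniformly, and elsewhere $g_\pm=f$. Hence

$$H\sim y\int|af'|,\qquad I(f,g)\le\int(f-g)^2/g=O(y^4).$$

By Lemma 2.3(b), the distribution of the values of $h_k$ on $[0,1]$ converges to that of $f$. The decreasing rearrangements therefore satisfy $h_k^*\to f^*$ a.e., and in $L_1$ by Scheffé's theorem. A nonnegative integrable function on $[0,1]$ equals its decreasing rearrangement composed with a measure-preserving map (Ryff (1970)). Write $h_k=h_k^*\circ\sigma_k$ accordingly.

Then $h_k'=f^*\circ\sigma_k$ belongs to $\mathcal R(f)$, and $\|h_k'-h_k\|\to0$. Apply (2.7) with $y=2w/\int|af'|$. ∎

PROOF OF THEOREM 2.4. The sets

$$A_i=\{f\in\mathcal F_\theta:P_f(J_w>\rho(w))\le1-1/i\text{ for all }w\le1/i\}$$

are closed. By Baire's theorem it is enough to show that each has empty interior.

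Take any $f\in\mathcal F_\theta$ and any neighbourhood of $f$. By (2.8), a fixed small $y$ gives densities $h_k\in\mathcal F_\theta$ in that neighbourhood, with $H>0$. Choose $w\le1/i$ with $\rho(w)<H$. Since $T_w$ is almost surely finite under $g_t$, Lemma 2.3(c) gives $P_{h_k}(J_w>\rho(w))\to1$. Hence $h_k\notin A_i$ for large $k$. ∎

## 3. Densities with unbounded support

In Kundu and Martinsek (1997), bounded support improves only a constant in the sample size. Here the tails determine the exponent, because a small mass spread over a long interval can contribute substantially to $\theta_1$. For $\theta>0$ let $\mathcal G_\theta=\{f\in\mathcal G:\theta_1(f)=\theta\}$, and recall $\nu$ and $c_p$ from (2.5).

**THEOREM 3.1.** (i) *Every procedure on the class of all densities on the line with $\theta_1=\theta$ has $\sup_fE_fJ\ge1$.*

(ii) *Let $f\in\mathcal G_\theta$ and suppose that $m=M-\int|x|^pf>0$. Then*

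$$\lim_{w\to0}w^\nu N(f,w;\mathcal G_\theta)=\frac{\Gamma^\nu}{e\nu},\qquad\text{where }\Gamma^2=8c_pm^{1/(2p)}\theta_3\in(0,\infty]. \tag{3.1}$$

*Remark.* For a second moment bound, $\nu=8$ and the limit is $2048\pi^2m\theta_3^4/e$. As $p\to\infty$, the exponent decreases to that of Theorem 2.2. As in Theorem 2.2(i), the procedure attaining (3.1) is valid on the whole class but is chosen with $f$ in mind.

PROOF. (i) Let $f$ be uniform on $[0,\theta^2]$. For $q\in(0,1)$ put

$$g_-=(q/R)1_{[-R,0]},\qquad g_+=2(1-q)f+g_-,$$

and choose $R$ so that $\theta\sqrt{(1-q)/2}+\sqrt{qR}=\theta$. The densities $h_k$ of Lemma 2.3 then belong to the class. Here $H=1-q$ and $g\ge(1-q)f$. The largest MIAE is therefore at least $(1-q)^{n+1}P_f(T\le n)$. Let $q\to0$ and then $n\to\infty$.

(ii) *Lower bound.* Let $\zeta_q$ be the extremal function of Lemma 2.1 with mass $q$ and $p$-th moment $m$, and let $R$ be its scale. Then $g=(1-q)f+\zeta_q$ belongs to $\mathcal G$, and $I(f,g)\le-\log(1-q)$. Put

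$$\Psi=\int\sqrt{\zeta_q}=c_pm^{1/(2p)}q^{2/\nu}\asymp R^{(1-p)/2}.$$

Pointwise,

$$0\le\sqrt{(1-q)f}+\sqrt{\zeta_q}-\sqrt g\le\sqrt f\wedge\sqrt{\zeta_q}.$$

For fixed $\delta>0$, the integral of the right side over $|x|\le\delta R$ is $O(\delta)\Psi$. By (2.6), its integral over $|x|>\delta R$ is $o(\Psi)$ as $q\to0$. Since also $q=o(\Psi)$, we get $\theta_1(g)=\theta+(1+o(1))\Psi$.

As in Lemma 2.4, put $\chi=\sqrt f\wedge b$ and $g_\pm=g(1\pm y\chi)$. For small $y$, the intermediate value theorem gives $q$ with $\Psi\sim(y^2/8)\int\sqrt f\chi^2$ for which the average of $\int\sqrt{g_\pm}$ is $\theta$. By Lemma 2.3(a), $h_k\in\mathcal G_\theta$. Again $H\sim y\int f\chi$.

Take $y=e^{1/\nu}w/\int f\chi$. Then $\log(H/w)\to1/\nu$, and

$$q\le(1+o(1))\,e\,w^\nu\Bigl(8c_pm^{1/(2p)}\int f\chi\Bigr)^{-\nu/2}.$$

Apply (2.7) and let $b\to\infty$.

*Upper bound.* We may assume $\theta_3<\infty$. Fix $\eta\in(0,1)$ and put

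$$n=\Bigl\lceil\frac1{e\nu}\Bigl(\frac\Gamma{(1-\eta)w}\Bigr)^\nu\Bigr\rceil,\qquad R=w^{-4/(p-1)}.$$

Then $n\asymp R^p$ and $nw^4\asymp R$. Let $K=K_w\to\infty$ so slowly that $K=O(\log(1/w))$ and

$$K^3\int_{\sqrt f>1/(Kw)}f^{3/2}\to0,\qquad K^{4p}\int_{|x|>R/K^4}|x|^pf\to0. \tag{3.2}$$

Put $r=R/K^4$, $Z=\{|x|>r\}$, $\beta=w^2/K$ and $\lambda=1/(n\beta)$. Let

$$u=(\sqrt f\vee K^2w^2/R)\wedge(Kw)^{-1}\quad\text{on }[-r,r],\qquad u=0\quad\text{on }Z.$$

Define $Y$, $\kappa$ and $L$ as in Section 2. The relations (2.9) and (2.10) remain valid. Moreover $\kappa\to\theta_3$, $\|u^2-f\|\to0$, $wL\to0$ and $\lambda\sup|Y|=O(1/K)$.

Take $n$ observations. Accept $u^2$ if none falls in $Z$ and

$$\Pi=\prod_{i\le n}(1-\lambda Y(X_i))\ge1/2.$$

Otherwise reject.

We first show that rejection has probability $o(1)$ under $f$. By (3.2),

$$nP_f(Z)\le nr^{-p}\int_Z|x|^pf\to0.$$

By (2.9), (3.2) and the calculation in (2.13),

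$$E_fY\le D(f)\le w^2/K^2+o(w^2/K)=o(\beta).$$

So $E_f\Pi\ge1-o(1)$. Also $E_fY^2=O(r+1)$, whence $n\lambda^2E_fY^2=O(K^2(r+1)/R)\to0$. Thus $\operatorname{Var}_f\Pi/(E_f\Pi)^2\to0$, and Chebyshev's inequality gives $P_f(\Pi\ge1/2)\to1$.

We next show that this is a $w$-trial for small $w$. Let $g\in\mathcal G_\theta$, with $q$ and $\mu$ as in (2.9). Write

$$J=\|g-u^2\|,\qquad s=\int_Z\sqrt g,\qquad m_g=\int_Z|x|^pg\le M.$$

By Markov's inequality for $\Pi$, the acceptance probability satisfies $P\le\min(1,e^{-nq},2e^{-\mu/\beta})$. Lemma 2.1 gives $s\le c_pm_g^{1/(2p)}q^{2/\nu}$. From (2.9) and (2.10),

$$J\le\sqrt{8\kappa s}+\Bigl\{q+\sqrt{8\kappa\mu_+}+2L(s+\mu_+)\Bigr\}.$$

Uniformly in $g$, the term in braces multiplied by $P$ is

$$O\bigl(n^{-1}+\sqrt\beta+Ln^{-2/\nu}+L\beta\bigr)=o(w).$$

Since $\sup_{q\ge0}q^{1/\nu}e^{-nq}=(e\nu n)^{-1/\nu}$, it follows that

$$JP\le\bigl(8\kappa c_pm_g^{1/(2p)}\bigr)^{1/2}\,\frac{(1-\eta)w}\Gamma+o(w). \tag{3.3}$$

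Suppose that $J\le\sqrt w$. Then $\|g-f\|=o(1)$ uniformly. For each fixed $r_0$ and all small $w$,

$$m_g\le M-\int_{|x|\le r_0}|x|^pf+r_0^p\|g-f\|.$$

Hence $m_g\le m+o(1)$ uniformly, and (3.3) gives $JP\le(1-\eta+o(1))w$.

Suppose instead that $J>\sqrt w$. Repeat the derivation of (3.3) with $\sqrt P$ in place of $P$, which halves the exponents in the bound for $P$, and use $m_g\le M$. This gives $J\sqrt P=O(w)$ uniformly. Hence $JP\le J^2P/\sqrt w=O(w^{3/2})$.

We therefore have a $w$-trial for all small $w$. For the remaining $w$, use the trial that rejects at once. Apply Lemma 2.5 and let $\eta,\varepsilon\to0$ to obtain (3.1). ∎
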